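# When to Stop the Vote: Optimal Sequential Rules for Exact MCMC From Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Pref-MH` sampler of Smogorghevski, Rosenfeld and Romano runs an exact Metropolis–Hastings (MH) chain on Bradley–Terry votes. Its acceptance rule is optimal among rules that take exactly $N$ votes per proposal. We show that sequential stopping does better, and determine by how much.

For one judge, we give an exact rule that takes at most $N$ votes per step on average at stationarity and Peskun–Tierney dominates the $N$-vote rule. If the proposal is reversible for the base distribution, it dominates every exact sequential rule with that budget.

For any number of judges and any proposal, we find, with its leading constant, the least expected number of votes needed to guarantee a fraction $1-\varepsilon$ of the oracle MH acceptance probability. It has order $1/\varepsilon$ when the MH ratio equals one and order $\log(1/\varepsilon)$ otherwise. A single rule attains it at all comparison probabilities. Fixed budgets need at least order $1/\varepsilon^2$ votes.

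## 1 Introduction

Many useful properties of a generated text, image or molecule are easier to compare than to score. Smogorghevski, Rosenfeld and Romano [1] showed that comparisons suffice for exact conditional sampling. Their sampler asks a judge $N$ times whether the proposal is better than the current state. They prove that their rule satisfies detailed balance, and that no other exact rule with $N$ votes accepts any move more often.

Judge queries are costly, and some decisions need far more of them than others. A first vote for the proposal may settle the matter, while a close contest calls for a long poll. Stopping early can easily destroy detailed balance, however, and the coefficient comparison behind the optimality theorem of [1] requires a fixed sample size. This leads to our question: *what is the best exact acceptance rule when the sampler may decide when to stop?*

### Preview of `Walk-MH` and key contributions

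Our starting point is that the $N$-vote acceptance probability equals the probability that a certain random walk crosses zero within $N$ steps. `Walk-MH` replaces this deadline by a lower barrier.

1. **More acceptance for the same average budget.** The barrier rule is exact and dominates the $N$-vote rule for every proposal kernel (Thm. 2).
2. **Optimality in a larger class.** For proposals reversible with respect to the base distribution, it is Peskun–Tierney optimal among all exact sequential rules (Thm. 3). Its worst relative loss against oracle MH is $1/(N+1)$, whereas the $N$-vote rule loses about $\sqrt{2/(\pi N)}$ on evenly matched pairs.
3. **The optimal cost in general.** For any number of judges, we prove a lower bound on the cost of every pair of states (Thm. 1) and attain it to first order (Thms. 4 and 5).

**Related work.** The closest result is [1, Thms. 3 and 5]. The two-coin and portkey algorithms [2, 3] also stop at random times, and Stumpf-Fétizon and Gonçalves [4] extend them to products of many factors. These methods accept with at most Barker's probability, which is half the MH probability when the ratio is one. Agrawal et al. [5] introduced the generalized Barker functions $g_N$, which approach MH, and asked for more efficient ways to simulate them. In the special case of Theorem 3, our walk is a gambler's ruin with success probability $g_N$. Huber [6, Lemma 4] already used that walk inside a Bernoulli factory, so our contribution in this case is its optimality. Appx. A credits the other tools we use.

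## 2 Problem Setup and Background

We use the model of [1]. There are $m$ judges with unknown scores $s_1,\dots,s_m$, and the target is $\pi(x)\propto p_0(x)\exp\sum_i s_i(x)$. A kernel $q$ proposes $x'$ from $x$. Votes are independent, and judge $i$ favors $x'$ with probability
$$p_i=\sigma\big(s_i(x')-s_i(x)\big),$$
where $\sigma$ is the logistic function. Write $\bar p_i=1-p_i$ and
$$c=\frac{p_0(x')q(x\mid x')}{p_0(x)q(x'\mid x)},\qquad \rho=\frac1{1+c},\qquad R=R(p)=c\prod_{i=1}^m\frac{p_i}{\bar p_i}.$$
The sampler knows $c$. Moves with $c=0$ are rejected without a vote, so we assume $0<c<\infty$. Oracle MH accepts with probability $\min\{1,R\}$. We call $p$ a *tie* if $R(p)=1$.

The $N$-vote rule takes $N$ votes from each judge. If $K_i$ of judge $i$'s votes favor $x'$, it accepts with probability $\min\{1,\hat R\}$, where $\hat R=c\prod_iK_i/(N-K_i+1)$. We write $\bar\alpha_N=\mathbb E\min\{1,\hat R\}$.

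**Sequential rules.** A sequential rule requests fresh votes on $(x,x')$ one at a time, choosing the judges adaptively, until it accepts or rejects. It may depend on $x,x'$ and on private randomness, and it must stop almost surely. Let $a$ and $n$ be its acceptance probability and expected number of votes for $x\to x'$. Let $b$ and $n'$ be those for $x'\to x$.

The rule is *exact* if detailed balance, $a=Rb$, holds for all scores. It is *$\varepsilon$-efficient* if it is exact and, for all scores,
$$a\ge(1-\varepsilon)\min\{1,R\}.$$
Reversing the move replaces $(c,p,R,\rho)$ by $(1/c,\bar p,1/R,1-\rho)$. For an exact rule this leaves $a/\min\{1,R\}$ unchanged, so efficiency need only be checked when $R\ge1$.

**Cost.** At stationarity, $x'\to x$ is proposed $R$ times as often as $x\to x'$. We therefore define the cost of the pair as
$$C=\frac{n+Rn'}{1+R}.$$
It is invariant under reversal. Its average over $x\sim\pi$, $x'\sim q(\cdot\mid x)$ equals that of $n$, the stationary mean number of votes per step. The $N$-vote rule has $C=mN$.

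## 3 Proposed Method: Exact Sampling with Sequential Votes

### 3.1 Limits on every exact rule

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Two quantities measure the difficulty of a pair. The first is
$$S=\sum_{i=1}^m\omega_i,\qquad \omega_i=(p_i\bar p_i)^{-1/2}.$$

The second is defined when $R\ne1$. For $g\ge0$, move each $p_i$ to the point $t_i$ with $\mathrm{kl}(p_i,t_i)=g$, upward if $R<1$ and downward if $R>1$. Then $R(t)$ is continuous and strictly monotone in $g$, and it crosses $1$. Let $\Gamma$ be the value of $g$ at the crossing and $t^*$ the corresponding tie. For one judge, $\Gamma=\mathrm{kl}(p,\rho)$.

**Theorem 1 (Lower bounds on the cost).** *Let $0<\varepsilon<1$.*

*(a) At a tie, an exact rule with finite cost satisfies $(1-a)C\ge aS^2/4$. Hence every $\varepsilon$-efficient rule has $C\ge(1-\varepsilon)S^2/(4\varepsilon)$.*

*(b) If $R\neq1$, every $\varepsilon$-efficient rule has*
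$$C\ge\frac1\Gamma\left(\frac{|1-R|}{1+R}\log\frac1\varepsilon-\log2\right).$$

See Appx. C.1 for the proof.

Fixed budgets are far from these bounds. At a tie, the delta method shows that $\sqrt N(\hat R-1)$ is asymptotically centered normal with variance $\sum_i\omega_i^2\ge S^2/m$. Fatou's lemma gives
$$\liminf_{N\to\infty}\sqrt{mN}\,(1-\bar\alpha_N)\ge S/\sqrt{2\pi}.$$
So $\varepsilon$-efficiency forces $mN\ge(1-o(1))S^2/(2\pi\varepsilon^2)$, and these votes are spent whether or not the pair is tied. By [1, Thms. 3 and 5], the same holds for every exact rule with $N$ votes per judge.

### 3.2 An exact acceptance rule via a stopped walk

Consider one judge. Since $R\ge1$ exactly when $p\ge\rho$, we compare the running vote count with the break-even rate $\rho$.

**Algorithm 1: One step of single-judge `Walk-MH` with barrier $L>0$**

1. Propose $x'\sim q(\cdot\mid x)$ and compute $\rho$.
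2. Draw $U$ uniformly from $(0,1)$ and set $Z=-\rho U$.
3. While $-L<Z<0$, request a vote $J\in\{0,1\}$, with $1$ favoring $x'$, and add $J-\rho$ to $Z$.
4. Move to $x'$ if $Z\ge0$. Otherwise stay at $x$.

The barrier may depend on the pair, but must be the same in both directions. The random start makes the rule exact even though the walk overshoots its barriers.

**Theorem 2 (Exactness and domination of the $N$-vote rule).**

*(a) Algorithm 1 is exact, and*
$$a\ge\Big(1-\frac1{2L}\Big)\min\{1,R\},\qquad C=\frac{L}{p(1-\rho)+\bar p\rho}.$$

*(b) Let $N\ge1$ be an integer and $L=N\min\{\rho,1-\rho\}$. Then, for all $c$ and $p$,*
$$C\le N,\qquad n\le3N+1,\qquad a\ge\bar\alpha_N.$$
*The last inequality is strict whenever $1/N<c<N$.*

See Appx. C.3 for the proof.

The bound on $n$ controls the cost before the chain reaches stationarity. With $L=1/(2\varepsilon)$, the rule is $\varepsilon$-efficient and costs exactly $S^2/(4\varepsilon)$ at a tie. This matches Theorem 1(a) up to the factor $1-\varepsilon$, for every $\varepsilon$ and $c$.

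**Corollary 1 (Convergence).** *For $\varepsilon<1$, the spectral gap of an $\varepsilon$-efficient chain is at least $1-\varepsilon$ times that of oracle MH. If the oracle chain is $\pi$-irreducible and aperiodic, the $\varepsilon$-efficient chain converges to $\pi$ in total variation from $\pi$-almost every state.*

Indeed, $(1-\varepsilon)\min\{1,R\}\le a\le\min\{1,R\}$, so the transition kernels satisfy $P\ge(1-\varepsilon)P_{\rm MH}$, holding probabilities included. This compares the Dirichlet forms and transfers irreducibility and aperiodicity. An irreducible aperiodic chain with invariant law $\pi$ converges as stated [7, Thm. 1].

### 3.3 Optimality

We have $c=1$ whenever $q$ is reversible for $p_0$. Examples include resampling from $p_0$ and the Crank–Nicolson proposals used in [1]. With $L=N/2$, Algorithm 1 then reads: *accept once the proposal leads by one vote, and reject once it trails by $N$.* Put
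$$g_N(z)=\frac{z+\dots+z^N}{1+z+\dots+z^N},\qquad\text{so that}\quad g_N(z)=z\,g_N(1/z).$$

**Theorem 3 (Peskun–Tierney optimality among sequential rules).** *Let $m=1$, $c=1$ and $L=N/2$ for an integer $N\ge1$. Algorithm 1 has $C=N$ and $a=g_N(R)$ for every $p$. Any exact sequential rule with $C\le N$ for all scores satisfies*
$$a\le g_N(R)\quad\text{for all scores}.$$
*This remains true if the competitor may also request votes on pairs other than $(x,x')$.*

See Appx. C.4 for the proof.

The competitors include all those of [1, Thm. 3]. By the Peskun–Tierney theorem [8], none of them gives a smaller asymptotic variance for any function in $L^2(\pi)$.

### 3.4 Composing multiple judges

With several judges, the rule must also decide whom to ask. Algorithm 2 in Appx. B uses a short pilot to share the votes roughly in proportion to $\omega_i$, and then runs the walk on batches of votes.

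**Theorem 4 (A uniform bound for several judges).** *There is an absolute constant $C_0$ such that, for all $\varepsilon\in(0,1)$, $m$, $c$ and $p$, Algorithm 2 is $\varepsilon$-efficient and*
$$C\le(1+C_0\varepsilon^{1/3})\frac{S^2}{4\varepsilon}.$$

See Appx. C.5 for the proof.

Thus, if the $p_i$ stay away from $0$ and $1$ and $\varepsilon\le1/2$, the optimal cost of a tie has order $m^2/\varepsilon$. Algorithm 3 in Appx. B adds an early exit for pairs that are not tied. It meets both bounds of Theorem 1 without knowing $p$.

**Theorem 5 (The optimal cost of every pair).** *Algorithm 3 is $\varepsilon$-efficient. For every fixed $m$, $c$ and $p\in(0,1)^m$, as $\varepsilon\to0$ its cost is*
$$C=(1+o(1))\times\begin{cases}\dfrac{S^2}{4\varepsilon},&R=1,\\[2ex]\dfrac{|1-R|}{1+R}\cdot\dfrac{\log(1/\varepsilon)}{\Gamma},&R\ne1.\end{cases}$$
*No family of $\varepsilon$-efficient rules has a smaller leading constant at any $p$.*

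See Appx. C.6 for the proof.

## 4 Numerical Illustration

Take one judge, $c=1$ and $p=1/2$, so that oracle MH never rejects. By Eq. (4) in the appendix, the $N$-vote rule rejects with probability $\binom N{\lfloor N/2\rfloor}2^{-N}$. `Walk-MH` rejects with probability $1/(N+1)$. The table evaluates these formulas.

| Mean number of votes | $N$-vote rejection | `Walk-MH` rejection | Fixed votes needed to match `Walk-MH` |
|---|---|---|---|
| 2 | 0.500 | 0.333 | 5 |
| 4 | 0.375 | 0.200 | 15 |
| 8 | 0.273 | 0.111 | 51 |

## 5 Discussion

Sequential stopping preserves exactness and lowers the order of the cost of approaching oracle MH. The price is a random number of votes per step, which the optimality theorem of [1] shows to be unavoidable.

Our results assume the Bradley–Terry model and concern rules that keep no votes from earlier steps. We prove exact optimality at a finite budget only for one judge and $c=1$. In general the optimality is to first order in $\varepsilon$. The error term in Theorem 5, unlike that in Theorem 4, is not uniform in $m$ and $p$.

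## A Additional Related Work

**Sequential testing.** Sequential tests have been used to approximate the MH decision, at the price of a biased target [9]. Here a testing error can only lower the acceptance probability. Our lower bounds use Wald's change of measure [10], whose local form is the sequential Cramér–Rao bound [11]. The test in Algorithm 3 follows the design principle of [12, 13].

**Exact simulation.** Huber [14] proved a lower bound of order $1/\varepsilon$ for linear Bernoulli factories. From that paper we borrow the idea of discarding most runs and tilting the coin in the rest. The Poisson clock in Algorithm 2 comes from [15]. Balancing a second attempt after a failed first one is the principle of delayed rejection [16].

**Random walks.** Lemma 2 combines classical techniques: time reversal, Kac's return-time argument, Siegmund duality [17], and a second-moment calculation for the loss rate of a finite buffer (compare [18]).

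## B Multi-judge Algorithms

### B.1 The batched walk

Give each judge a simulated clock, and advance it by an independent $\mathrm{Exp}(1)$ amount at each of that judge's votes. A *round with quotas* $(k_i,l_i)$ queries judge $i$ until it has cast at least $k_i$ votes for $x'$ and $l_i$ votes for $x$. Let $G_i$ and $H_i$ be the clock times at which these two quotas are reached.

By Poisson splitting, $G_i\sim\mathrm{Gamma}(k_i,p_i)$ and $H_i\sim\mathrm{Gamma}(l_i,\bar p_i)$ in the shape–rate convention, all independent. The round takes $\sum_i\mathbb E\max\{G_i,H_i\}$ votes on average.

**Algorithm 2.** Set $\kappa=\lceil\varepsilon^{-2/3}\rceil+4$ and $\bar v=e^{1/\kappa}-1$.

1. Run a round with all quotas equal to $\kappa$. Set
$$\mu_i=\frac{G_i}\kappa,\quad\nu_i=\frac{H_i}\kappa,\quad\hat\omega_i=\sqrt{\mu_i+\nu_i},\quad\tau_i=\kappa\hat\omega_i\sum_j\hat\omega_j,$$
and $k_i=\lceil\tau_i/\mu_i\rceil$, $l_i=\lceil\tau_i/\nu_i\rceil$. Every later round, whatever its quotas, reports
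$$A=(1-\rho)\prod_i\frac{H_i}{l_i},\qquad B=\rho\prod_i\frac{G_i}{k_i}.$$
2. Obtain $(A_*,B_*)$ with quotas $(k_i+1,l_i+1)$. Set $L=(\bar v/\varepsilon)\,(1/A_*+1/B_*)^{-1}$.
3. Obtain $(A_0,B_0)$ with quotas $(k_i+1,l_i)$. Set $Z=A_0-UB_0$, with $U$ uniform on $(0,1)$.
4. While $-L<Z<0$, obtain $(A,B)$ with quotas $(k_i,l_i)$ and add $A-B$ to $Z$. Accept if and only if the final $Z$ is nonnegative.

### B.2 The walk with an early exit

For any known $z>0$, we can flip a coin with odds $zR$ as in [2]. Flip a private coin with odds $zc$, ask each judge once, and repeat until all $m+1$ outcomes agree. Return the common outcome. An attempt succeeds with probability at least $\min\{\prod_ip_i,\prod_i\bar p_i\}$, whatever $z$ is. A *walk with odds $zR$* starts at $0$ and takes steps $\pm1$ according to such coins.

When $R(p)\ne1$, let $w(p)$ be the probability vector with $w_i\propto1/|t_i^*-p_i|$. It is continuous in $p$ away from ties, because $\Gamma$ and $t^*$ are. At ties, let $w(p)$ be uniform.

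**Algorithm 3.** Put $\Lambda=\log(1/\varepsilon)$. If $\Lambda<2$, use Algorithm 2. Otherwise set
$$d=\lceil\sqrt\Lambda\rceil,\quad\gamma=\Lambda^{-1/8},\quad\ell=\lceil\Lambda^2\rceil,\quad\Lambda'=\Lambda+(m+1)\log(2\ell+2).$$
Each stage uses fresh votes.

0. *Pilot.* Take $d$ votes per judge and put $\hat p_i=(K_i+1)/(d+2)$. If $|\log R(\hat p)|\le\gamma$, form a second estimate in the same way from $\ell$ votes per judge. If it also satisfies this inequality, decide by Algorithm 2. In all other cases, continue.
1. *Short walk.* Run a walk with odds $R$ until it hits $1$ or $-(d-1)$. Accept if it hits $1$, and otherwise continue.
2. *Test.* For $j=1,\dots,\ell$, bring judge $i$'s number of votes in this stage up to $n_i=\lceil j\max\{w_i(\hat p),\gamma\}\rceil$. Let $\tilde p_i$ be the fraction favoring $x'$. Call $t\in(0,1)^m$ *plausible* if $\sum_in_i\mathrm{kl}(\tilde p_i,t_i)\le\Lambda'$. End the test with verdict $\zeta\in\{-1,1\}$ as soon as $\zeta\log R(t)\ge2\gamma$ for every plausible $t$. If this never happens, set $\zeta=0$.
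3. *Long walk.* Reject with probability $1-\min\{1,e^{\zeta\gamma d}\}$. Otherwise run a walk with odds $Re^{-\zeta\gamma}$, and accept if and only if it hits $d$ before $-Md$. Here $M=\lceil2/(\varepsilon d)\rceil$ if $\zeta=0$, and $M=\lceil\Lambda\rceil+1$ otherwise.

Points near $\tilde p$ are plausible, so the verdict is unambiguous.

## C Mathematical Proofs

### C.1 Proof of Theorem 1

**Lemma 1 (Wald).** *Consider two score configurations. Suppose that every vote a rule may request has relative entropy at most $D$ under the first with respect to the second. If the rule accepts with probabilities $a$ and $a'$ respectively, and takes $n$ votes on average under the first, then $\mathrm{kl}(a,a')\le nD$.*

*Proof.* By the chain rule, the transcript truncated after $k$ votes has relative entropy at most $nD$. Apply data processing to the event of acceptance within $k$ votes. Then let $k\to\infty$, using lower semicontinuity of $\mathrm{kl}$. ∎

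**Part (a).** At a tie, $a=b$, and we may assume $a>0$. Increase the log-odds of each $p_i$ by $h\omega_i$, and let $a_h,b_h$ be the new acceptance probabilities. Exactness gives
$$\log a_h-\log b_h=hS.\tag{1}$$
Every vote has relative entropy $h^2/2+O(h^3)$. By Lemma 1, as $h\downarrow0$,
$$\mathrm{kl}(a,a_h)\le nh^2/2+O(h^3),\qquad\mathrm{kl}(a,b_h)\le n'h^2/2+O(h^3).$$
If $a=1$, both logarithms in (1) are $O(h^2)$, which is impossible. So $0<a<1$, and $a_h,b_h\to a$. Since $\mathrm{kl}(a,u)\sim(u-a)^2/(2a(1-a))$ as $u\to a$, we get
$$|\log(a_h/a)|\le h\sqrt{n(1-a)/a}+o(h),$$
and likewise for $b_h$ with $n'$. Now (1) yields
$$S^2\le\frac{1-a}a\big(\sqrt n+\sqrt{n'}\big)^2\le\frac{1-a}a\cdot4C.$$

**Part (b).** The claim is invariant under reversal, so assume $R<1$. At $p$, the rule rejects with probability $1-Rb\ge1-R$. At $t^*$, it rejects with probability at most $\varepsilon$. Every vote has relative entropy $\Gamma$. Lemma 1 and the inequality $\mathrm{kl}(u,u')\ge u\log(1/u')-\log2$ give
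$$n\Gamma\ge(1-R)\log(1/\varepsilon)-\log2.$$
Finally, $C\ge n/(1+R)$. ∎

### C.2 A lemma on stopped walks

Let $(A,B)$ be nonnegative and square integrable, with means $\alpha,\beta>0$. Put
$$X=A-B,\qquad v=\mathbb E(A/\alpha-B/\beta)^2,\qquad I=(-L,0).$$
Assume $v>0$ and $\mathbb P(X\ne0)>0$.

Draw $(A_0,B_0)$ from the law of $(A,B)$ reweighted by $B/\beta$. Start at $Z_0=A_0-UB_0$, and add independent copies of $X$ while the position lies in $I$. Let $T$ be the number of additions, and let $a$ be the probability of finishing in $[0,\infty)$. Define $T'$ and $b$ in the same way with $A$ and $B$ exchanged.

**Lemma 2.**

*(i) $\beta a=\alpha b$.*

*(ii) $\beta\,\mathbb ET+\alpha\,\mathbb ET'=L$.*

*(iii) If $\alpha\ge\beta$, then $1-a\le\beta v/(2L)$.*

*Proof.* The walks leave $I$ almost surely, because $X$ is not identically zero. Write $F(z)=\mathbb P(X<z)$ and $G(z)=\mathbb P(-X<z)$. Making these inequalities weak changes $F$ and $G$ at only countably many points, which affects none of the integrals below.

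Given $(A_0,B_0)$, the start is uniform on $(A_0-B_0,A_0)$. The reweighting cancels the length of this interval, so
$$\beta\,\mathbb P(Z_0\ge0)=\mathbb E\min\{A,B\},\qquad\beta\,\mathbb P(Z_0\in dz)=F(z)\,dz\quad(z<0).\tag{2}$$
Let $Y_0=0,Y_1,\dots$ be the partial sums of the increments.

(i) Decomposing according to the last time spent in $I$ gives
$$\beta a=\mathbb E\min\{A,B\}+\sum_{k\ge0}\mathbb E\int F(z)\,\mathbf 1\{z+Y_j\in I,\ 0\le j\le k\}\,G(z+Y_k)\,dz.\tag{3}$$
Substitute $y=z+Y_k$ and reverse the order of the $k$ increments. The $k$th term becomes
$$\mathbb E\int G(y)\,\mathbf 1\{y-Y_j\in I,\ 0\le j\le k\}\,F(y-Y_k)\,dy.$$
This is the $k$th term in the same formula for $\alpha b$.

(ii) The quantity $\beta\,\mathbb ET=\sum_k\beta\,\mathbb P(T>k)$ is the sum in (3) without the factor $G$. The same substitution gives
$$\beta\,\mathbb ET=\int_I\mathbb P\big((y-Y_j)_j\text{ leaves }I\text{ upward}\big)\,dy.$$
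Likewise, $\alpha\,\mathbb ET'$ is the integral of the probability that $(y+Y_j)_j$ leaves upward. The reflection $y\mapsto-L-y$ turns this into the integral of the probability that $(y-Y_j)_j$ leaves downward. The two integrands sum to one, and $I$ has length $L$.

(iii) Replacing $A$ by $\beta A/\alpha$ lowers the whole path, so it can only lower $a$. It leaves $\beta$ and $v$ unchanged. We may therefore assume $\alpha=\beta$, so that $\mathbb EX=0$ and $\mathbb EX^2=\beta^2v$.

Let $h(z)$ be the rejection probability from position $z$. It is nonincreasing, equals $1$ for $z\le-L$, and equals $0$ for $z\ge0$. Hence there is a random variable $W\in[-L,0]$, independent of $X$, with $\mathbb P(W>z)=h(z)$ for almost every $z$.

Put $V=W-X$. For almost every $z\in I$,
$$\mathbb P(V>z)=\mathbb E\,h(z+X)=h(z).$$
So the projection $W'$ of $V$ onto $[-L,0]$ has the same law as $W$. Also, by (2),
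$$\beta(1-a)=\int_{-\infty}^0\mathbb P(X<z<W)\,dz=\mathbb EV_+.$$
Take expectations in the pointwise inequality $(V+L)^2\ge(W'+L)^2+2LV_+$. Since $\mathbb E(V+L)^2=\mathbb E(W+L)^2+\beta^2v$, we obtain $\beta^2v\ge2L\beta(1-a)$. ∎

### C.3 Proof of Theorem 2

**Part (a).** Take $(A,B)=((1-\rho)J,\ \rho(1-J))$. Then $X=J-\rho$ and $(A_0,B_0)=(0,\rho)$, so the walk of Lemma 2 is Algorithm 1. Reversing the move exchanges $A$ and $B$. We have
$$\alpha=p(1-\rho),\qquad\beta=\bar p\rho,\qquad\alpha/\beta=R,\qquad v=1/(p\bar p).$$
Lemma 2(i) gives exactness, and (ii) gives $C=L/(\alpha+\beta)$. If $R\ge1$, then $\beta v=\rho/p\le1$, and (iii) gives the acceptance bound.

**Part (b), cost.** Since $\alpha+\beta\ge\min\{\rho,1-\rho\}$, we have $C\le N$. Lemma 2(ii) gives $\bar pn\le L/\rho$. Wald's identity gives $(p-\rho)n=\mathbb E(Z_T-Z_0)\le L+1-\rho$. Adding the two inequalities,
$$n\le1+\frac{L(1+\rho)}{\rho(1-\rho)}=1+\frac{N(1+\rho)}{\max\{\rho,1-\rho\}}\le3N+1.$$

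**Part (b), domination.** Let $u_N$ be the probability that the walk, with its lower barrier removed, reaches $[0,\infty)$ within $N$ votes. We first show that $u_N=\bar\alpha_N$.

Put $M_k=\max_{0\le j\le k}Y_j$. Then $u_N=\mathbb P(M_N\ge\rho U)=\mathbb E\min\{M_N,\rho\}/\rho$. The variable $M_{N+1}$ has the law of $(X+M_N)_+$ with $X$ independent of $M_N$, so
$$\mathbb EM_{N+1}-\mathbb EM_N=\alpha-\beta u_N.$$
The Kac–Spitzer formula [19] states that $\mathbb EM_k=\sum_{j=1}^k\mathbb E(Y_j)_+/j$ for any walk with integrable i.i.d. increments. Write $Y_{N+1}=(1-\rho)K-\rho(N+1-K)$ with $K\sim\mathrm{Bin}(N+1,p)$. Then
$$\beta u_N=\alpha-\frac{\mathbb E(Y_{N+1})_+}{N+1}=\frac{\mathbb E\min\{(1-\rho)K,\ \rho(N+1-K)\}}{N+1}.\tag{4}$$
Since $\binom{N+1}k\frac{N+1-k}{N+1}=\binom Nk$, the right side equals
$$\bar p\rho\sum_{k=0}^N\binom Nkp^k\bar p^{N-k}\min\Big\{1,\frac{ck}{N+1-k}\Big\}=\beta\bar\alpha_N.$$

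Both rules are exact, so $a/\bar\alpha_N$ is invariant under reversal. We may thus assume $c\ge1$, which gives $L=N\rho$. After $j\le N-1$ votes, $Z>-(j+1)\rho\ge-L$. The lower barrier therefore prevents no acceptance within $N$ votes, and $a\ge u_N$.

Now suppose also that $c<N$. With positive probability, $U>1-(N-c)$ and the votes begin with $N-1$ zeros followed by a one. The walk is then at $-\rho(U+N-1-c)\in I$, and a run of ones leads to acceptance after time $N$. Hence $a>u_N$. ∎

### C.4 Proof of Theorem 3

Theorem 2(a) gives $C=N$, and the gambler's ruin formula gives $a=g_N(R)$.

Now let $a$ be a competitor's acceptance probability under a score $s$. Suppose first that $\lambda=\log R>0$. Let $\tilde s$ be $s$ with its values at $x$ and $x'$ exchanged, and mark quantities under $\tilde s$ with a tilde. Exactness gives $b=a/R$ and $\tilde a=\tilde b/R$. The budget under $\tilde s$ reads $p\tilde n+\bar p\tilde n'\le N$.

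A vote on $(x,x')$ has relative entropy $D=(p-\bar p)\lambda=\lambda\tanh(\lambda/2)$. Any other vote has its log-odds shifted by $0$ or $\pm\lambda$. For every $\theta$,
$$\mathrm{kl}\big(\sigma(\theta),\sigma(\theta\pm\lambda)\big)=\int_0^\lambda|\sigma(\theta\pm u)-\sigma(\theta)|\,du\le\lambda\tanh(\lambda/4)\le D.$$
Applying Lemma 1 to both directions of the move,
$$ND\ge p\,\mathrm{kl}(\tilde b/R,\,a)+\bar p\,\mathrm{kl}(\tilde b,\,a/R).\tag{5}$$
This excludes $a=1$, and $a=0$ needs no argument. Put $\Delta=\log\frac{1-a/R}{1-a}$. For $r,t\in(0,1)$, subtracting $\mathrm{kl}(u,r)\ge0$ shows that
$$\mathrm{kl}(u,t)\ge u\log\frac rt+(1-u)\log\frac{1-r}{1-t}.$$
Use this with $r=a/R$ in the first term of (5) and with $r=a$ in the second:
$$\mathrm{kl}(\tilde b/R,a)\ge-\frac{\tilde b}R\lambda+\Big(1-\frac{\tilde b}R\Big)\Delta,\qquad\mathrm{kl}(\tilde b,a/R)\ge\tilde b\lambda-(1-\tilde b)\Delta.$$
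Since $p/R=\bar p$, every term containing $\tilde b$ cancels, leaving $ND\ge(p-\bar p)\Delta$. Thus $1-a/R\le R^N(1-a)$, that is,
$$a\le\frac{R^{N+1}-R}{R^{N+1}-1}=g_N(R).$$

If $R<1$, the reverse move gives $a=Rb\le R\,g_N(1/R)=g_N(R)$.

If $R=1$, raise $s(x')$ by $h>0$. The new acceptance probability is at most $g_N(e^h)$, and by Lemma 1 it tends to $a$ as $h\downarrow0$. ∎

### C.5 Proof of Theorem 4

All implied constants in this proof are absolute.

**Exactness.** Condition on steps 1 and 2. The variables $A$ and $B$ in step 4 are independent, with means
$$\alpha=\frac{1-\rho}{\prod_i\bar p_i},\qquad\beta=\frac\rho{\prod_ip_i},$$
so $\alpha/\beta=R$. Reweighting a gamma variable by its value raises its shape by one. Hence step 3 produces the start required in Lemma 2.

Couple the two directions of the move by giving them the same winners and clocks in steps 1 and 2. Reversal then exchanges $k_i$ with $l_i$ and $A$ with $B$, and preserves $L$. Lemma 2(i) gives $a=Rb$ conditionally, and therefore after averaging.

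**Efficiency.** Condition on step 1 only. By construction,
$$\sum_i\Big(\frac1{k_i}+\frac1{l_i}\Big)\le\sum_i\frac{\hat\omega_i^2}{\tau_i}=\frac1\kappa.$$
Gamma moments now give
$$v=\prod_i(1+1/k_i)+\prod_i(1+1/l_i)-2\le\bar v,$$
$$\mathbb E[1/A_*]=1/\alpha,\qquad\mathbb E[1/B_*]=1/\beta,\qquad\mathbb E[A_*+B_*]\le e^{1/\kappa}(\alpha+\beta).$$
For $R\ge1$, Lemma 2(iii) yields
$$1-a\le\frac{\beta\bar v}2\,\mathbb E\frac1L=\frac\varepsilon2\Big(\frac\beta\alpha+1\Big)\le\varepsilon.$$

**Cost.** Still conditioning on step 1, average the number of rounds in step 4 over the two directions, with the weights that define $C$. We have $L\le\bar v(A_*+B_*)/(4\varepsilon)$. By Lemma 2(ii), the expected average is
$$\frac{\mathbb EL}{\alpha+\beta}\le\frac{\bar ve^{1/\kappa}}{4\varepsilon}=\frac{1+O(1/\kappa)}{4\kappa\varepsilon}.\tag{6}$$

Let $D_i$ be the largest of the four numbers $(p_i\mu_i)^{\pm1}$ and $(\bar p_i\nu_i)^{\pm1}$. Then $\hat\omega_i\le\omega_iD_i^{1/2}$. The expected maximum of two variables is at most the larger mean plus the two standard deviations. Both $\tau_i/\mu_i$ and $\tau_i/\nu_i$ are at least $\kappa$. So any round in steps 2–4 has conditional expected cost at most
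$$\big(1+O(\kappa^{-1/2})\big)\sum_i\tau_iD_i\le\big(1+O(\kappa^{-1/2})\big)\,\kappa\sum_{i,j}\omega_i\omega_jD_i^{3/2}D_j^{1/2}.\tag{7}$$

Each of $p_i\mu_i$ and $\bar p_i\nu_i$ has the law of $\xi\sim\mathrm{Gamma}(\kappa,\kappa)$. Since $\kappa\ge5$, we have $\mathbb E\xi^r=1+O(1/\kappa)$ for $r=\pm2,\pm4$. Hence $\mathbb E|\xi^{\pm2}-1|=O(\kappa^{-1/2})$, and $\mathbb ED_i^2=1+O(\kappa^{-1/2})$. By Hölder's inequality, the mean of (7) is at most $(1+O(\kappa^{-1/2}))\kappa S^2$.

Step 1 costs at most $\kappa\sum_i\omega_i^2\le\kappa S^2$. The bound (6) does not depend on the outcome of step 1, so Wald's identity gives
$$C\le\kappa S^2+\big(1+O(\kappa^{-1/2})\big)\kappa S^2\Big(2+\frac1{4\kappa\varepsilon}\Big)=\big(1+O(\varepsilon^{1/3})\big)\frac{S^2}{4\varepsilon}.\qquad∎$$

### C.6 Proof of Theorem 5

The lower bounds are Theorem 1. We analyze Algorithm 3 for $\Lambda\ge2$.

**The two walks.** Stage 1 fails to accept with probability
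$$f(R)=1-g_{d-1}(R)=\frac1{1+R+\dots+R^{d-1}}.$$
By Theorem 2(b), it takes at most $3d$ steps on average.

A walk with odds $Q=e^\lambda$ leaves $(-d,d)$ upward with odds $Q^d$. Its mean exit time is $d\tanh(d\lambda/2)/\tanh(\lambda/2)\le d^2$, with value $d^2$ at $\lambda=0$. Treating these excursions as single steps, the walk in stage 3 succeeds with probability $g_M(Q^d)$. By Theorem 2(b) and Wald's identity, it takes at most $(3M+1)d^2$ steps on average.

**Exactness.** Imagine that the votes of stages 0 and 2 are drawn in advance, with the same winners in both directions, and condition on them. Both directions then make the same choice at stage 0, use the same weights and the same $M$, and reach verdicts $\zeta$ and $-\zeta$.

If they use Algorithm 2, Theorem 4 applies. Otherwise put $Q=Re^{-\zeta\gamma}$. The two acceptance probabilities at stage 3 are
$$\theta=\min\{1,e^{\zeta\gamma d}\}\,g_M(Q^d),\qquad\theta'=\min\{1,e^{-\zeta\gamma d}\}\,g_M(Q^{-d}).$$
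Their ratio is $e^{\zeta\gamma d}Q^d=R^d$. Since $R^df(R)=Rf(1/R)$,
$$a=g_{d-1}(R)+f(R)\theta=R\big(g_{d-1}(1/R)+f(1/R)\theta'\big)=Rb.$$

**Efficiency.** Fix a pilot outcome that does not select Algorithm 2. At each time $j$ of the test there are at most $(\ell+1)^m$ possible count vectors. Each has probability at most $\exp(-\sum_in_i\mathrm{kl}(\tilde p_i,p_i))$. So the probability that the true $p$ is ever implausible is at most
$$\ell(\ell+1)^me^{-\Lambda'}\le\varepsilon/2.\tag{8}$$
Let $R\ge1$. Outside this event, there are two cases.

- If $\zeta=0$, the rejection probability is $f(R)(1-g_M(R^d))\le1/(d(M+1))\le\varepsilon/2$.
- If $\zeta\ne0$, then $\zeta=1$ and $Q\ge e^\gamma$. The rejection probability is at most $e^{-\gamma dM}\le\varepsilon/2$, because $\gamma d\ge1$.

Thus $a\ge1-\varepsilon$.

From now on, $m,c,p$ are fixed and implied constants may depend on them. A step of either walk then costs $O(1)$ votes on average. Stage 2 always costs $O(\Lambda^2)$. Once reached, stage 3 has expected cost $O(\Lambda^2)$ if $\zeta\ne0$ and $O(d/\varepsilon)$ if $\zeta=0$.

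**Cost at a tie.** Both pilot estimates of $\log R$ are $O_P(\Lambda^{-1/4})$, and $\Lambda^{-1/4}=o(\gamma)$. So Algorithm 2 is selected with probability $1-o(1)$. Otherwise, stages 1–3 cost $O(1/\varepsilon)$ on average, because $f(1)=1/d$. The pilots cost $O(\Lambda^2)$. Theorem 4 now gives $C\le(1+o(1))S^2/(4\varepsilon)$.

**Cost away from ties.** By reversal, assume $R<1$. By Hoeffding's inequality, the second pilot is run with probability $e^{-\Omega(\sqrt\Lambda)}$, and Algorithm 2 is selected with probability $e^{-\Omega(\Lambda^2)}$. So stages 0 and 1 cost $o(\Lambda)$ in total.

We next bound the cost of the test. The function $u\mapsto\mathrm{kl}(p_i,\sigma(u))$ is convex, with derivative $\sigma(u)-p_i$. By the definition of $w$, the product $w_i(p)(t_i^*-p_i)$ is a positive constant $\chi$ that does not depend on $i$. Taking tangents at $t^*$ gives
$$\sum_iw_i(p)\,\mathrm{kl}(p_i,t_i)\ge\Gamma+\chi\log R(t)\qquad\text{for all }t\in(0,1)^m.\tag{9}$$
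Fix $\eta>0$. There is $\delta>0$ such that
$$\sum_iw_i(p')\,\mathrm{kl}(p_i'',t_i)\ge\frac\Gamma{1+\eta}\tag{10}$$
whenever $p',p''$ are within $\delta$ of $p$ and $\log R(t)\ge-\delta$. Otherwise, take counterexamples with $\delta\to0$. Their divergences are bounded and $w(p)$ is positive, so the points $t$ stay in a compact subset of $(0,1)^m$. A limit point contradicts (9).

Let $j^*=\lceil(1+2\eta)\Lambda/\Gamma\rceil$. For small $\varepsilon$, we have $j^*\le\ell$, $2\gamma\le\delta$ and $j^*\Gamma/(1+\eta)>\Lambda'$. With probability $1-e^{-\Omega(\sqrt\Lambda)}$, both $\hat p$ and the value of $\tilde p$ at time $j^*$ are within $\delta$ of $p$. In that case (10) makes every $t$ with $\log R(t)\ge-2\gamma$ implausible at time $j^*$. The test then ends after at most $j^*(1+m\gamma)+m$ votes. As $\eta$ is arbitrary, its expected cost is at most $(1+o(1))\Lambda/\Gamma$.

At time $\ell$ we have $n_i\ge\gamma\ell\ge\gamma\ell\,w_i(p)$, whatever the pilot was. Since $\gamma\ell/\Lambda'\to\infty$, Hoeffding's inequality and (10) with $p'=p$ give
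$$\mathbb P(\zeta=0)\le e^{-\Omega(\Lambda^{15/8})}.$$
So the verdict $0$ contributes $o(1)$ to the cost of stage 3, in either direction.

For $x\to x'$, the test is reached with probability $f(R)\to1-R$. After the verdict $-1$, the long walk is run with probability $e^{-\gamma d}\le e^{-\Lambda^{3/8}}$. The verdict $1$ has probability at most $\varepsilon/2$, by (8). Stage 3 therefore costs $o(1)$, and
$$n\le(1-R+o(1))\Lambda/\Gamma.$$

For $x'\to x$, stages 2 and 3 are reached with probability $f(1/R)\le R^{d-1}=e^{-\Omega(\sqrt\Lambda)}$. Hence $n'=o(\Lambda)$, and
$$C=\frac{n+Rn'}{1+R}\le(1+o(1))\,\frac{1-R}{1+R}\cdot\frac\Lambda\Gamma.\qquad∎$$
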